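# A Short Drift Proof for Truncated Optimistic Learning in Partially-Controllable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Modiano proposed the TUCRL algorithm for networks in which some nodes follow an unknown queue-dependent policy. Their main theorem bounds its queue length, packet dropping rate and convergence rate. We prove all three bounds from one comparison inequality, one counting argument and Hoeffding's inequality. The proof does not need their stabilizability assumption, identifies the limiting queue length, and makes the convergence bound two-sided. We take their communication assumption in the form that their proof uses, and show that the theorem is false under its literal wording. We also give a counterexample to their separate theorem on Tracking-MaxWeight.

## I. Introduction

An operator who controls only some nodes of a network has to learn how the others behave. If their behavior depends on the queue lengths, the operator faces a Markov Decision Process (MDP) with unknown dynamics and infinitely many states. Liang and Modiano [1] keep the total backlog below a threshold $V$ by dropping arrivals, and run the optimistic algorithm UCRL2 [2] on the resulting finite MDP. They call the method Truncated Upper Confidence Reinforcement Learning (TUCRL).

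Their main result, [1, Theorem 2], makes three claims: the average backlog is bounded independently of $V$, the fraction of dropped packets is $O(1/V)$, and the average backlog converges at rate $\widetilde O(\mathrm{poly}(V)/\sqrt T)$. Its proof takes nine appendices. This paper gives a short proof for the same algorithm with the same parameters.

### A. Related Work

The proof in [1] adapts the regret analysis of Jaksch, Ortner and Auer [2]. The simplest version of that analysis known to us is in Lattimore and Szepesvári [3, Ch. 38]. It uses the solvability of the average-cost optimality equation, martingale concentration, a summation lemma and a separate count of episodes. A regret bound also leaves the optimal backlog to be bounded uniformly in $V$. Sharper regret bounds, such as [4], concern modified algorithms. Ortner's simple analysis [5] concerns a different algorithm and uniformly ergodic MDPs.

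Liu, Xie and Modiano [6] continue the work of [1], and state their hitting-time assumption for the truncated system, as we do. Fruit, Pirotta and Lazaric [7] explain why unreachable states can give UCRL2 linear regret. Our second counterexample is a queueing instance of that phenomenon.

Several of our devices are borrowed. Telescoping an optimistic value function over an episode is from [2]. The linear program for the optimal average cost is classical [8]. Range bounds in terms of hitting times appear in [2], [3], [9]. The reduction of an $\ell_1$ deviation to subsets is from [10]. Working in expectation and summing $1/\sqrt i$ over visits are familiar from posterior sampling [11], and quadratic drift is standard in network control [12].

### B. Our Contributions

Our argument uses only the pair of inequalities that the planner has checked when it stops. The lower one is compared with a test function at a single state. The upper one is summed over time. The table lists what this replaces, with $\tau$ denoting a hitting time.

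| Step | In [1] | Here |
|---|---|---|
| Optimism | Optimal average costs and an error theorem for value iteration | Holds by definition |
| Range of the value function | Splicing finite-horizon policies | Test function proportional to $\tau$ |
| Bound independent of $V$ | An extra assumption and comparison with the untruncated MDP | Test function proportional to $\tau^2$ |
| Planning error, estimation error, episodes | Three estimates and a cited summation lemma | One sum |
| Random fluctuations | Azuma's inequality, then conversion to expectations | Conditional expectation |

Appendix A contains the whole proof. The other appendices contain only counterexamples.

## II. System Model

We use the model of [1], with $N$ nodes and $K$ flows. The integer vector $\mathbf Q(t)$ lists the queue lengths at the start of slot $t$, omitting the empty queues at destinations. We write $|s|=\|s\|_1$ for the total backlog of a vector $s$.

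The operator chooses an action $\alpha_t$ from a finite set $\mathcal A$. The other nodes act by a fixed unknown function of $\mathbf Q(t)$ and the network event $\omega_t$. The events are i.i.d., as the MDP formulation of [1] requires. A node can send only packets that it holds at the start of the slot.

Arrivals to each queue and offered rates are at most $D\ge1$. Let $a(t)$ be the total number of arrivals in slot $t$, with mean $\lambda>0$. With $B=3N^2KD$,
$$a(t)\le B,\qquad \|\mathbf Q(t+1)-\mathbf Q(t)\|_1\le B. \tag{1}$$
In particular, a state has at most $\Gamma=(2B+1)^{NK}$ successors.

The performance measures are
$$\overline Q_T=\frac1T\sum_{t<T}\mathbb E|\mathbf Q(t)|$$
and the fraction $\eta_T$ of arrivals dropped in the first $T$ slots. We set $\eta_T=0$ if nothing has arrived. Constants in $O(\cdot)$ depend only on $N,K,D,|\mathcal A|$ and the constant $L$ below.

## III. Queue-Dependent Uncontrollable Policy

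### A. MDP Formulation

The truncated system drops $[\,|\mathbf Q(t)|+a(t)-V+1\,]^+$ of the new packets, selected by any fixed rule. It is an MDP on
$$\mathcal S=\{s:|s|\le V-1\},$$
with cost $|s|$ and transition law $P(\cdot|s,\alpha)$. The number of state-action pairs is $M\le|\mathcal A|V^{NK}$. Let $\tau_z(s)$ be the infimum, over policies of this MDP, of the expected time to reach $z$ from $s$.

**Assumption A.** There is $L\ge1$, independent of $V$, such that $\tau_z(s)\le L\|s-z\|_1$ for all $s,z\in\mathcal S$.

This is Assumption 2 of [1] as it is used there: the proof of [1, Observation 1] applies it inside the truncated MDP, to an arbitrary pair of states. The printed wording refers to the untruncated MDP and exempts transient states. Section IV shows that neither feature of that wording can be kept. We do not use Assumption 1 of [1], which posits a stabilizing policy.

### B. TUCRL Algorithm

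TUCRL runs in episodes. It plans on the box $\mathcal Q_V\supseteq\mathcal S$ of vectors whose entries are all at most $V-1$. Episode $\ell$ starts in slot $t_\ell$, when the pair $(s,\alpha)$ has been used $n_\ell(s,\alpha)$ times. Put $n_\ell^+=\max\{1,n_\ell\}$ and
$$\kappa(t)=\sqrt{C\log(2|\mathcal A|tV)},\qquad C=2(2ND+1)^N\ge6 .$$

1. **Estimation.** Let $\hat P(\cdot|s,\alpha)$ be the empirical law of the next state, or zero for an unused pair. A distribution $p$ on $\mathcal Q_V$ is *plausible* for $(s,\alpha)$ if
$$\|p-\hat P(\cdot|s,\alpha)\|_1\le\kappa(t_\ell)\big/\sqrt{n_\ell^+(s,\alpha)} .$$

2. **Planning.** Starting from $w_0=0$, iterate $w_{j+1}=\mathcal Tw_j$, where
$$(\mathcal Tw)(s)=|s|+\min_\alpha\ \min_{p\text{ plausible for }(s,\alpha)}p\cdot w .$$
Stop when the maximum and minimum of $w_{j+1}-w_j$ differ by at most $1/\sqrt{t_\ell}$. The policy $\pi_\ell$ picks a minimizing action in $\mathcal Tw_j$.

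3. **Execution.** Follow $\pi_\ell$. Each pair may be used at most $n_\ell^+(s,\alpha)$ times in the episode, and the episode ends only after some pair has exhausted this allowance.

The first episode, which starts at time $0$, may use any policy. Step 2 is Extended Value Iteration, the planner analyzed in [1]. It terminates whenever the radii are positive and some plausible model is communicating [2, Theorem 7]. That is the case here, since some plausible model has only positive entries. This fact serves only to make the algorithm well defined.

### C. Performance of TUCRL Algorithm

**Theorem 1.** *Under Assumption A, for each $V\ge1$ there is a number $J_V$ such that TUCRL has the following properties from every initial state in $\mathcal S$.*

- **(Queue Length)** *The average backlog converges, and*
$$\lim_{T\to\infty}\overline Q_T=J_V\le\tfrac12L^2B^3 .$$
*No policy of the truncated MDP has a smaller long-run average.*

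- **(Packet Dropping Rate)**
$$\limsup_{T\to\infty}\mathbb E[\eta_T]\le\frac{J_V+B}{V}.$$

- **(Convergence Rate)** *For all $T\ge2$,*
$$|\overline Q_T-J_V|=O\Big(V^{2+NK/2}\sqrt{\log(TV)/T}\Big).$$

*Proof.* We define $J_V$ as the best lower bound that a drift inequality can certify. When the true law is plausible, the planner outputs such a certificate, and its own policy nearly attains equality in it. Summing over slots gives the result. The details are in Appendix A. ∎

Theorem 1 contains the three conclusions of [1, Theorem 2]. The first is written there as $\Theta(1)-\Theta(1/V)$, and it follows from $J_V\le(\frac12L^2B^3+1)-1/V$. The second is a bound on the upper limit, which is also what the argument in [1] addresses. For the third, [1] counts $V^N$ states, which corresponds to $K=1$. In that case our rate equals the leading term of [1, Theorem 3], without its additional $V^{N+2}\log T/T$ term.

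## IV. Counterexamples

### A. Scenario 1: Queue-Dependent Uncontrollable Policy

The next result explains the form of Assumption A.

**Proposition 1.** *In each case below there is a network that satisfies the printed Assumption 2 of [1] and has a policy with uniformly bounded backlog.*

*(a) For every $V\ge6$, TUCRL with a fixed tie-breaking rule reaches a state that truncation has made absorbing. Then $\overline Q_T\to V-1$ and $\eta_T\to1$.*

*(b) For every $V\ge4$, the truncated MDP satisfies Assumption A except that the empty state is transient. Nevertheless $\limsup_T\overline Q_T$ is unbounded in $V$.*

*Proof.* See Appendix B. ∎

### B. Scenario 2: Queue-Agnostic Uncontrollable Policy

The other performance result of [1], its Theorem 1, is independent of TUCRL. It asserts that Tracking-MaxWeight is rate stable throughout the stability region when the uncontrollable nodes ignore queue lengths. This fails as stated.

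**Proposition 2.** *There is a stabilizable five-node network, with constant arrivals and constant offered rates at its uncontrollable nodes, in which a queue grows linearly under Tracking-MaxWeight.*

*Proof.* See Appendix C. ∎

## V. Conclusions

The guarantees of TUCRL follow from the stopping test of its planner by an elementary drift argument. Linear hitting times control both the range of the value function and the optimal backlog, so no separate stability assumption is needed. The hitting-time bound must hold after truncation, and it cannot exempt all transient states.

## References

[1] Q. Liang and E. Modiano. Optimal network control in partially-controllable networks. *IEEE INFOCOM*, 2019. Numbering follows arXiv:1901.01517.

[2] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11:1563–1600, 2010.

[3] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

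[4] R. Fruit, M. Pirotta and A. Lazaric. Improved analysis of UCRL2 with empirical Bernstein inequality. arXiv:2007.05456.

[5] R. Ortner. Regret bounds for reinforcement learning via Markov chain concentration. arXiv:1808.01813.

[6] B. Liu, Q. Xie and E. Modiano. RL-QN: A reinforcement learning framework for optimal control of queueing systems. *ACM TOMPECS*, 7(1), 2022.

[7] R. Fruit, M. Pirotta and A. Lazaric. Near optimal exploration-exploitation in non-communicating Markov decision processes. *NeurIPS*, 2018.

[8] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[9] P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.

[10] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger. Inequalities for the L1 deviation of the empirical distribution. HP Labs technical report, 2003.

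[11] Y. Ouyang, M. Gagrani, A. Nayyar and R. Jain. Learning unknown Markov decision processes: A Thompson sampling approach. *NeurIPS*, 2017.

[12] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

## Appendix A: Proof to Theorem 1

For a function $f$ on $\mathcal S$, write its drift as
$$\Delta_\alpha f(s)=\sum_{s'}P(s'|s,\alpha)f(s')-f(s).$$
Call $(g,h)$ a *certificate* if $g\ge0$ and
$$g\le|s|+\Delta_\alpha h(s)\qquad\text{for all }s\in\mathcal S,\ \alpha\in\mathcal A. \tag{2}$$
The pair $(0,0)$ is one. Define $J_V$ as the supremum of $g$ over all certificates, and put $H=2LV^2$.

**Lemma 1.** *Every certificate has $\max h-\min h\le H$. Moreover, $J_V\le\min\{V-1,\frac12L^2B^3\}$.*

*Proof.* Let $\varphi$ be any function on $\mathcal S$, and let $s$ maximize $h-\varphi$. Then $\Delta_\alpha h(s)\le\Delta_\alpha\varphi(s)$, so
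$$g\le|s|+\Delta_\alpha\varphi(s)\qquad\text{for every }\alpha. \tag{3}$$
Taking $\varphi=0$ gives $g\le V-1$.

Next fix $z$ and take $\varphi=V\tau_z$. By conditioning on the first step, each $s\ne z$ has an action with $\Delta_\alpha\tau_z(s)\le-1$. At such a state, (3) would give $g<0$. So the maximizer is $z$, and $h(s')-h(z)\le V\tau_z(s')\le H$ for all $s'$.

Finally take $\varphi=\frac B2\tau^2$, where $\tau=\tau_0$ is the time to empty the network. By (1), $B\tau(s)\ge|s|$. Concatenating policies gives $|\tau(s)-\tau(s')|\le L\|s-s'\|_1$, so $\tau$ changes by at most $LB$ in a slot. Choose an action with $\Delta_\alpha\tau(s)\le-1$, or any action if $s=0$. Expanding the square gives
$$\Delta_\alpha\varphi(s)\le-B\tau(s)+\tfrac B2(LB)^2\le-|s|+\tfrac12L^2B^3 .$$
Now (3) gives $g\le\frac12L^2B^3$. ∎

Fix $T\ge2$ and write $\kappa=\kappa(T)$. For a slot $t$ in episode $\ell$, put
$$r_t=n_\ell^+(\mathbf Q(t),\alpha_t)^{-1/2}.$$
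Call the episode *good* if $t_\ell\ge2$ and $P(\cdot|s,\alpha)$ is plausible for every $s\in\mathcal S$ and $\alpha\in\mathcal A$. Otherwise call it *bad*.

**Lemma 2.** *Each good episode has a function $h:\mathcal S\to[0,H]$, determined at its start, such that in each of its slots $t<T$,*
$$|\mathbf Q(t)|+\Delta_{\alpha_t}h(\mathbf Q(t))\le J_V+(1+H\kappa)r_t .$$

*Proof.* When the planner stops, set $h=w_j-\min w_j$ and $g=\min(w_{j+1}-w_j)$. Since $w_1\ge w_0$ and $\mathcal T$ is monotone, $g\ge0$. The stopping test says that
$$g\le\mathcal Th-h\le g+t_\ell^{-1/2}\qquad\text{on }\mathcal Q_V. \tag{4}$$
The true law is plausible, so the left inequality makes $(g,h|_{\mathcal S})$ a certificate. Hence $g\le J_V$.

Let $z$ be a zero of $h$. Since $h\ge0$, the right inequality gives
$$|z|\le(\mathcal Th)(z)<J_V+1\le V.$$
Thus $z\in\mathcal S$, and Lemma 1 gives $0\le h\le H$ on $\mathcal S$.

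For the pair $(\mathbf Q(t),\alpha_t)$, let $P$ be the true law and $p$ the planner's minimizer. Both are plausible, so the positive part of $P-p$ has mass $\frac12\|P-p\|_1\le\kappa r_t$. This positive part is supported in $\mathcal S$, and $h\ge0$ everywhere. Therefore $P\cdot h\le p\cdot h+H\kappa r_t$. Combine this with the right inequality of (4), and note that $t_\ell^{-1/2}\le r_t$ because $n_\ell^+\le t_\ell$. ∎

**Lemma 3.** *The sum $R=\sum_{t<T}r_t$ is at most $\sqrt{8MT}$, and at most $1+R$ episodes start before $T$.*

*Proof.* If slot $t$ is the $i$th use of its pair, then $i\le2n_\ell^+$, so $r_t\le\sqrt{2/i}$. A pair used $n$ times therefore contributes at most $\sqrt{8n}$ to $R$. Cauchy–Schwarz gives the first claim. In a completed episode, the pair that exhausted its allowance contributes $\sqrt{n_\ell^+}\ge1$ to $R$. This gives the second. ∎

**Lemma 4.** *The number $F$ of slots $t<T$ in bad episodes satisfies $\mathbb EF=O(\sqrt{MT\log T})$.*

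*Proof.* Generate the process by drawing in advance, for each pair, an i.i.d. list of next states. After $n$ uses, $\hat P$ is the empirical law of the first $n$ entries.

Hoeffding's inequality [13] says that the mean of $n$ i.i.d. indicators exceeds its expectation by $x$ with probability at most $e^{-2nx^2}$. Also $\|\hat P-P\|_1=2\max_E(\hat P(E)-P(E))$, where $E$ ranges over the at most $2^\Gamma$ subsets of the support of $P$. So for fixed $n,u\ge1$,
$$\mathbb P\big[\|\hat P-P\|_1>\kappa(u)/\sqrt n\big]\le2^\Gamma e^{-\kappa(u)^2/2}\le2^\Gamma u^{-3}.$$
For an unused pair every distribution is plausible, since $\kappa(u)\ge1$. Summing over pairs and over $n\le u$, a bad episode starts at time $u\ge1$ with probability at most $2^\Gamma Mu^{-2}$. For $u=1$ this bound is trivial.

At most $M$ slots in the whole run are first uses of a pair. Apart from these, an episode that starts at $u$ has at most $\sum_{s,\alpha}n_\ell(s,\alpha)=u$ slots. Hence
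$$\mathbb EF\le M+2^\Gamma M\sum_{u=1}^T\frac1u=O(M\log T).$$
Since $F\le T$, we have $\mathbb EF\le\sqrt{T\,\mathbb EF}$, and the claim follows. ∎

**Queue length and convergence rate.** Let $h_t$ be the function of Lemma 2 if slot $t$ is in a good episode, and zero otherwise. In every slot $t<T$,
$$|\mathbf Q(t)|-J_V\le-\Delta_{\alpha_t}h_t(\mathbf Q(t))+(1+H\kappa)r_t+V\,\mathbf 1\{t\text{ is in a bad episode}\}.$$
Both $h_t$ and $\alpha_t$ are determined before the transition. So the first term on the right has the same expectation as $h_t(\mathbf Q(t))-h_t(\mathbf Q(t+1))$. These differences telescope to at most $H$ in each episode. By Lemmas 3 and 4,
$$T(\overline Q_T-J_V)\le\mathbb E\big[H(1+R)+(1+H\kappa)R+VF\big]=O\big(V^2\sqrt{MT\log(TV)}\big).$$

For the other direction, sum (2) in expectation along the trajectory of any policy. Lemma 1 gives $Tg\le T\overline Q_T+H$ for every certificate, so
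$$\overline Q_T\ge J_V-H/T.$$
Together with $M\le|\mathcal A|V^{NK}$ and Lemma 1, these two bounds prove the first and third claims.

**Packet dropping rate.** Packets are dropped in slot $t$ only if $|\mathbf Q(t)|+B\ge V$. Their number is therefore at most $a(t)(|\mathbf Q(t)|+B)/V$. Let $Z$ and $\Lambda$ be the total drops and arrivals before $T$. Since $a(t)$ is independent of $\mathbf Q(t)$,
$$\mathbb EZ\le\lambda T(\overline Q_T+B)/V.$$
Also $\lambda T\eta_T=Z+\eta_T(\lambda T-\Lambda)\le Z+|\Lambda-\lambda T|$, and $\Lambda$ has variance at most $B^2T$. Hence
$$\mathbb E[\eta_T]\le\frac{\overline Q_T+B}{V}+\frac{B}{\lambda\sqrt T}.$$
Letting $T\to\infty$ proves the second claim. ∎

*Remark.* Unreachable states with large backlog do no harm. The proof is unchanged if $\mathcal S$ is replaced by a subset that contains $\mathbf Q(0)$, is closed under the dynamics, satisfies Assumption A, and contains every vector of $\mathcal S$ with backlog below $\frac12L^2B^3+1$. The last condition keeps the empty state and the state $z$ of Lemma 2 in the subset.

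## Appendix B: Proof to Proposition 1

**(a)** Two packets arrive at the controllable node 1 in every slot. Its action $(x,y)$, with $x+y\le3$, offers $x$ packets to the destination and $y$ to node 2. The uncontrollable node 2 offers one packet to the destination if $Q_1\ge2$, and otherwise idles. The network starts empty, and the action $(2,0)$ keeps its backlog at most 2.

Without truncation, states with $Q_1<2$ are never re-entered, so they are transient. Within $\{Q_1\ge2\}$, any unit step $(\delta_1,\delta_2)$ takes one slot: use $y=\min\{1,Q_2\}+\delta_2$ and $x=2-\delta_1-y$. The printed assumption thus holds with $L=1$.

At a state not yet visited, all actions tie in the planner. Break ties in favor of $(0,2)$, and use this action in the first episode too. The truncated system then passes through the distinct states
$$(0,0),\ (2,0),\ (2,2),\ \dots,\ (2,V-4),\ (1,V-3),\ (1,V-2),\ (0,V-1).$$
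In the last state every arrival is dropped, node 1 is empty and node 2 idles. No action leaves it.

**(b)** Take a single queue with $Q(0)=1$, one arrival per slot, and service $\alpha\in\{0,1,2\}$. The next state is $[Q-\alpha]^++1$, except at $Q=V-1$, where it is $V-1-\alpha$. State 0 is unreachable. Each level in $\{1,\dots,V-1\}$ has a self-loop and a one-slot move to each neighboring level in this set. So the stated assumptions hold with $L=1$.

Fix $V$, and let $m_q$ be the number of slots before $T$ spent at level $q\ge1$. Consider an episode other than the first that starts before $T$. The dynamics are deterministic, so the true law is plausible. State 0 is unvisited, so (4) holds with $h(0)=0$ and $g=0$. The range argument of Lemma 1 shows that $h$ varies by at most $V^2$ over the positive levels.

For a pair with successor $s'$, the planner moves as much mass as it can to state 0. Thus
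$$\min_p p\cdot h=(1-b)h(s'),\qquad b=\min\Big\{1,\ \frac{\kappa(t_\ell)}{2\sqrt{n_\ell^+}}\Big\}.$$
The left inequality of (4), at the self-loop of $q$, gives $h(q)\le q/b\le q+2q\sqrt{m_q}/\kappa(t_\ell)$. So $h\le2V^2+2q\sqrt{m_q}/\kappa(t_\ell)$ everywhere. The right inequality then gives, in every slot of the episode and for every $q$,
$$1\le h(Q(t))-h(Q(t+1))+r_t\big(1+\kappa V^2+q\sqrt{m_q}\big). \tag{5}$$

Within an episode, the trajectory enters a cycle after at most $V$ slots. A cycle climbs by unit steps and returns in one step, so it spans at most three levels. Fix an integer $k$, and sum (5) over all complete turns of cycles that meet $\{1,\dots,k\}$. The $h$ terms cancel.

These slots use at most $3(k+2)$ pairs. By Lemma 3 there are $o(T)$ episodes, so they include all but $o(T)$ of the slots with $Q(t)\le k$. Bounding the sum of the $r_t$ as in Lemma 3 gives
$$m_1+\dots+m_k\le q\sqrt{24(k+2)\,m_qT}+o(T).$$

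Suppose that $\limsup_T\overline Q_T\le k/2$. Then the left side is at least $T/2$ for large $T$, so
$$\frac{m_q}T\ge\frac1{96(k+2)q^2}-o(1).$$
Since $\overline Q_T=\sum_q q\,m_q/T$, we obtain $48k(k+2)\ge\log V$. No fixed $k$ satisfies this for all $V$. ∎

The network in (b) also shows why the planner must be specified. In a plausible model where every pair leaks to an absorbing state 0, every policy has average cost zero. A planner required only to minimize that average could choose never to serve.

## Appendix C: Proof to Proposition 2

For one flow and links without interference, Tracking-MaxWeight works as follows. It sets $g_{ij}$ to the capacity of link $ij$ if the weight $W_{ij}=X_i-X_j-Y_{ij}$ is positive, and to zero if it is negative. Controllable nodes offer these rates. The virtual queues are updated by
$$X_i\leftarrow\Big[X_i+a_i+\sum_jg_{ji}-\sum_jg_{ij}\Big]^+,\qquad Y_{ij}\leftarrow Y_{ij}+g_{ij}-\widetilde f_{ij},$$
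where $\widetilde f_{ij}$ is the number of packets actually sent. Here $Y_{ij}$ stays zero for controllable $i$, and $X$ stays zero at the destination. Initially $\mathbf X=\mathbf Q$ and $\mathbf Y=0$.

Let node 5 be the destination and node 1 the only controllable sender. The links $12,13,25,34,35,42$ have capacities $9,7,44,10,1,4$. In each slot, 8 packets arrive at node 1 and 21 at node 2. The uncontrollable nodes always offer 44 on link $25$, 7 on link $34$, and nothing elsewhere. The network is stable if node 1 uses only link $12$.

Starting from $\mathbf Q(0)=(8,33,7,6)$, the algorithm evolves as follows. No weight is zero, so there are no ties.

| $t$ | $X_1,X_2,X_3,X_4$ | $Y_{25},Y_{34},Y_{35},Y_{42}$ | $W_{12},W_{13},W_{25},W_{34},W_{35},W_{42}$ |
|---|---|---|---|
| 0 | 8, 33, 7, 6 | 0, 0, 0, 0 | −25, 1, 33, 1, 7, −27 |
| 1 | 9, 10, 3, 16 | 11, 3, 1, 0 | −1, 6, −1, −16, 2, 6 |
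| 2 | 10, 35, 9, 12 | −10, −4, 2, 4 | −25, 1, 45, 1, 7, −27 |
| 3 | 11, 12, 5, 22 | 13, −1, 3, 4 | −1, 6, −1, −16, 2, 6 |

From slot 1 on, as long as node 1 uses only link $13$, we have $Q_2=21$ and $Q_3=7$. The actual transmissions are then constant. The weights at $t=3$ equal those at $t=1$, and every $X_i$ has increased, so the positive part in the update never takes effect. By induction the decisions repeat with period two. Node 1 always sends 7 packets to node 3, and $Q_4(t)=6+7t$. ∎

The proof of [1, Lemma 2] assumes that all physical queues eventually stay above $ND$, which is false in this network.
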